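# DIMENSION-FREE REGULARITY OF SMOOTHED SEMIDEFINITE PROGRAMS WITH RANK INSIDE THE PATAKI RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonsmooth Newton system of a semidefinite program of order $n$ whose data are arbitrary apart from a dense Gaussian perturbation of relative size $\sigma$. For large $n$ and with overwhelming probability, its conditioning at a solution of norm at most $R$ is governed by the rank of that solution. If the rank lies $\mu n$ inside Pataki's range, then all Newton matrices in a ball of radius $1/\Gamma$ have inverses of norm $O(\Gamma)$, where $\Gamma$ is a polynomial in $R$, $1/\sigma$ and $1/\mu$ that does not depend on $n$. Such a rank margin is also necessary for a bound of this kind. It is automatic if a fixed fraction of the constraints is purely random and the number of constraints is proportional to, and a fixed fraction below, the number of variables. With these parameters fixed, the program is solved to accuracy $\varepsilon$ in time $O(\log(1/\varepsilon))$ times the size of its input.

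**Keywords:** Semidefinite programs, nonsmooth Newton method, nondegeneracy, strict complementarity, smoothed analysis, Pataki range.

# 1 Introduction

Given symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and $b\in\mathbb R^m$, consider the semidefinite program

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\ \ X\succeq0, \tag{1}$$

where $\mathcal AX:=(A_i\bullet X)_{i=1}^m$. By a *solution* we mean a triple $W=(X,\lambda,S)$ that satisfies the optimality conditions

$$\mathcal A^T\lambda+S=C,\qquad \mathcal AX=b,\qquad X\succeq0,\ S\succeq0,\ XS=0. \tag{2}$$

Kanzow and Nagel [12] applied a nonsmooth Newton method to (2) and showed that its matrices can remain nonsingular when strict complementarity fails. Chan and Sun [6] proved that this nonsingularity is equivalent to primal and dual nondegeneracy, and to strong regularity. Later work weakens these assumptions [9] or derives local linear rates for first-order methods [11]. In all these results, the constants and neighborhoods depend on the instance and may deteriorate as $n$ grows.

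Generic programs are strictly complementary [1], so the situation treated in [12] may look exceptional. Quantitatively, it is the typical one. If a solution has norm at most $R$, then $X-S$ lies within distance $R\sqrt{j/n}$ of a matrix with $j$ zero eigenvalues. Every neighborhood of fixed radius therefore contains points at which strict complementarity fails in a number of directions proportional to $n$. An estimate that is uniform in $n$ has to cover these points.

The aim of this paper is to determine when such an estimate holds in the smoothed model of Spielman and Teng [17], in which arbitrary data are perturbed by Gaussian noise of size $\sigma$. For solutions of norm at most $R$, and for $n$ above a polynomial threshold, we prove the following.

- If the optimal rank is $\mu n$ away from both ends of Pataki's range [1, 14], then with overwhelming probability the condition number of the Newton system is $O(R^5\sigma^{-5}\mu^{-10})$ (Theorem 2.3). Otherwise it is at least $\mu^{-1/6}/(3R)$ (Proposition 2.4). Thus a dimension count decides the conditioning, up to polynomial factors.
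- The rank condition holds with overwhelming probability if $sN$ of the constraints are purely random and $m\le(1-s)N$, where $N=n(n+1)/2$ and $s>0$ is fixed (Theorem 5.1). The other constraints are arbitrary before smoothing. With well-centered Slater points, the norm bound is automatic as well (Corollary 5.2).
- When the rank condition holds and $R,\sigma,\mu$ are fixed, the program can be solved to high accuracy in time linear in its input (Corollary 2.5).

Earlier probabilistic bounds are of a different kind. Those for linear programs [8, 17, 20] grow with the dimension, and we shall see that our condition number must do so for linear programs. Polynomial-time solvability of typical semidefinite programs is the subject of [21], and smoothed analyses of low-rank factorizations appear in [15]. The rank and stability of fully random programs are studied in [2, 22], and we claim no novelty for that special case. To our knowledge, no dimension-free bound was known for small perturbations of arbitrary constraint matrices.

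The main difficulty is that the eigenspaces of the solution depend on the noise, and no rotation invariance is available to separate the two. We show that, given the solution, $\mathcal A$ is Gaussian up to a subexponential factor. Conditioning through a Kac–Rice formula was used for local convexity in [4], and our determinant estimate follows the strategy of [3].

Section 2 states the main results. Section 3 derives the law of the solution, and Section 4 contains the regularity analysis. Section 5 treats programs with some random constraints, and Section 6 has concluding remarks.

We use the following notation. Put $t(x):=x(x+1)/2$ and $N:=t(n)$, and assume $1\le m\le N$. Symmetric matrices are identified isometrically with $\mathbb R^N$, so that $\mathcal A$ is an $m\times N$ matrix. The symbol $\|\cdot\|$ is the Euclidean (Frobenius) norm for points and the operator norm for linear maps. The spectral norm of an $n\times n$ matrix is $\|\cdot\|_2$. For a subspace $U\subset\mathbb R^n$, $\Pi_U$ is the orthogonal projector and $\mathcal S(U)$ is the space of symmetric matrices with range in $U$. We write $Z_\pm:=(|Z|\pm Z)/2$. The letters $c,K$ denote positive absolute constants that may change from line to line, and $x\lesssim y$ means $x\le Ky$. Numbered constants are absolute and fixed.

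# 2 Newton System and Main Results

The method of [12] is Newton's method for $\Theta(W)=0$, where

$$\Theta(X,\lambda,S):=\big(\mathcal A^T\lambda+S-C,\ \ \mathcal AX-b,\ \ X+S-|X-S|\big).$$

Its matrices are the elements of $\partial_B\Theta(W)$, the set of limits of Jacobians at nearby points. It is convenient to use the variable $u:=(Z,\lambda)$ with $Z=X-S$, and the map

$$\Psi(u):=\big(\mathcal A^T\lambda+Z_-,\ \ \mathcal AZ_+\big).$$

Solutions of (2) correspond to solutions of $\Psi(u)=(C,b)$ through $X=Z_+$ and $S=Z_-$, and then $\|W\|=\|u\|$. The solution set of (2) is convex, so an isolated solution is unique. Differences between any two points satisfy

$$\Delta Z_+\bullet\Delta Z_-\le0,\qquad \|\Delta Z_+\|^2+\|\Delta Z_-\|^2\le\|\Delta Z\|^2. \tag{3}$$

**Definition 2.1** *The condition number $\kappa(W^*)$ of a solution is the smallest $\kappa\in[1,\infty]$ such that*

$$\|u-u'\|\le\kappa\,\|\Psi(u)-\Psi(u')\|\quad\text{whenever}\quad\|Z-Z^*\|,\ \|Z'-Z^*\|\le1/\kappa .$$

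This number controls both the modulus and the radius of strong regularity. It has the following consequences.

**Proposition 2.2** *Let $\|\mathcal A\|\le4$ and $R\ge1$. Let $W^*$ be a solution with $\|W^*\|\le R$ and $\kappa:=\kappa(W^*)<\infty$.*

*(a) If $\|X-S-Z^*\|<1/\kappa$, then $\|H^{-1}\|\le4\kappa$ for all $H\in\partial_B\Theta(X,\lambda,S)$.*

*(b) If $\|v\|<\kappa^{-2}$, then $\Psi(u)=(C,b)+v$ has a unique solution, and $\|u-u^*\|\le\kappa\|v\|$.*

*(c) The primal-dual hybrid gradient iteration [5]*

$$X^+=\big(X-\tfrac18(C-\mathcal A^T\lambda)\big)_+,\qquad\lambda^+=\lambda+\tfrac18\big(b-\mathcal A(2X^+-X)\big),$$

*started at zero, is within $\varepsilon\le1$ of $(X^*,\lambda^*)$ after $O(R^2\kappa^4\log(2R/\varepsilon))$ steps.*

**Proof.** (a) Let $2E$ be the third block of $\Theta(W)$. Then $X=Z_++E$ and $S=Z_-+E$, and the first two blocks of $\Theta$ equal $\Psi(u)-(C,b)+(E,\mathcal AE)$. For two points in the stated region, (3) gives

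$$\|\Delta W\|\le\|\Delta u\|+\sqrt2\|\Delta E\|,\qquad\|\Delta\Psi\|\le(1+\sqrt{17}/2)\|\Delta\Theta\|.$$

Hence $\|\Delta W\|\le4\kappa\|\Delta\Theta\|$. This bound passes to Jacobians and their limits.

(b) By invariance of domain, $\Psi$ maps the open ball of radius $1/\kappa$ about $u^*$ onto an open set. The boundary sphere is mapped to points at distance at least $\kappa^{-2}$ from $(C,b)$. So there is a solution in the open ball. It is isolated, hence unique.

(c) We use the standard proximal point argument, cf. [11]. Put $w:=(X,\lambda)$ and $M:=\begin{pmatrix}8I&\mathcal A^T\\ \mathcal A&8I\end{pmatrix}$, so that $4I\preceq M\preceq12I$. Let $(v_1,v_2):=M(w-w^+)$. By the definition of the step, there is $S^+\succeq0$ with $X^+S^+=0$ and

$$\Psi(X^+-S^+,\lambda^+)=(C-v_1,\ b+v_2).$$

By (3), $\langle v,w^+-w^*\rangle\ge0$. Therefore

$$\|w^+-w^*\|_M^2\le\|w-w^*\|_M^2-\|w-w^+\|_M^2.$$

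In particular, all iterates lie within $2R$ of $w^*$. Together with (b), this gives $\|w^+-w^*\|\le2R\kappa^2\|v\|$, whether or not $\|v\|<\kappa^{-2}$. It follows that $\|w^+-w^*\|_M^2\le576R^2\kappa^4\|w-w^+\|_M^2$. Each step thus divides $\|w-w^*\|_M^2$ by at least $1+(576R^2\kappa^4)^{-1}$. $\square$

We now introduce the smoothed model. Fix arbitrary $\bar{\mathcal A},\bar b,\bar C$ with $\|\bar{\mathcal A}\|\le1$, a symmetric matrix $X_0$, and $\sigma\in(0,1]$. Put $\nu:=\sigma/\sqrt N$ and

$$\mathcal A=\bar{\mathcal A}+\nu G,\qquad b=\bar b+\mathcal AX_0+\nu g,\qquad C=\bar C+\nu h, \tag{4}$$

where $G\in\mathbb R^{m\times N}$, $g\in\mathbb R^m$ and $h\in\mathbb R^N$ have independent standard normal entries. The usual model has $X_0=0$. Other choices allow perturbations that preserve feasibility. Throughout, $R\ge\max\{1,\|X_0\|\}$.

By Gaussian concentration, the event

$$\mathcal G:=\big\{\|\nu G\|\le3\sigma,\ \|\nu(h,g)\|\le3\sigma\big\}$$

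has probability at least $1-2e^{-N/2}$. On $\mathcal G$ we have $\|\mathcal A\|\le4$.

Pataki's range consists of the ranks $r$ with $t(r)\le m$ and $t(n-r)\le N-m$. A solution with $r=\operatorname{rank}X^*$ is said to have *margin* $\mu\in(0,1]$ if

$$t(r+\mu n)\le m\qquad\text{and}\qquad t(n-r+\mu n)\le N-m. \tag{5}$$

**Theorem 2.3** *There is an absolute constant $K_0$ with the following property. Let*

$$\Gamma:=K_0\,R^5\sigma^{-5}\mu^{-10} \tag{6}$$

*and $n\ge\Gamma$. With probability at least $1-e^{-N/\Gamma}$, we have $\|\mathcal A\|\le4$, and every solution with $\|W^*\|\le R$ and margin $\mu$ satisfies $\kappa(W^*)\le\Gamma$.*

The converse is deterministic. Its strict complementarity assumption holds almost surely in the model (4), see Lemma 3.2.

**Proposition 2.4** *Let $n\ge1/\mu$, and let $W^*$ be a strictly complementary solution with $\|W^*\|\le R$ that does not have margin $\mu$. Then $\kappa(W^*)\ge\mu^{-1/6}/(3R)$.*

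Both results are proved in Section 4. Together they say that, for fixed $R$ and $\sigma$, the condition number stays bounded as $n\to\infty$ precisely when the margin stays away from zero.

**Corollary 2.5** *Fix $R,\sigma,\mu$, and let $n\ge\Gamma$. With probability at least $1-e^{-N/\Gamma}$, the following holds. If (2) has a solution of norm at most $R$ and margin $\mu$, then it can be computed to accuracy $\varepsilon\le1/2$ in $O(mN\log(1/\varepsilon))$ operations, where a spectral decomposition is counted as $O(n^3)$ operations. The implied constant is polynomial in $R$, $1/\sigma$ and $1/\mu$.*

**Proof.** Apply Theorem 2.3 and Proposition 2.2 (c). Each step costs $O(mN+n^3)$, and $m\ge\mu^2N$ by (5). $\square$

Linear programs behave differently. If $Z$ is a vector in $\mathbb R^N$ with nonzero entries, the corresponding Jacobian is singular unless exactly $m$ entries are positive. Some entry of $Z^*$ has modulus at most $R/\sqrt N$, and changing its sign alters this count. Hence $\kappa\ge\sqrt N/R$ for every linear program. For semidefinite programs, the width of Pataki's range leaves room for many sign changes.

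# 3 Matrix-Vector Formulation and the Law of the Solution

Let $Z$ be nonsingular, with eigenvalues $z_i$ and orthonormal eigenvectors $q_i$. As in [12], we use the orthonormal basis of $\mathbb R^N$ formed by the matrices $q_iq_i^T$ and $(q_iq_j^T+q_jq_i^T)/\sqrt2$. It is indexed by the pairs $e=(i,j)$ with $j\le i$. In this basis, the derivative of $Z\mapsto Z_+$ is the diagonal matrix $\Omega$ with entries

$$\Omega_e=\frac{(z_i)_++(z_j)_+}{|z_i|+|z_j|}\in[0,1],$$

and the derivative of $Z\mapsto Z_-$ is $\Omega-I$. Let $A$ be the matrix of $\mathcal A$ in this basis, and let $A_B$ consist of its columns in an index set $B$. Then

$$\Psi'(u)=\begin{pmatrix}\Omega-I&A^T\\A\Omega&0\end{pmatrix}.$$

**Lemma 3.1** *The modulus $J(u):=|\det\Psi'(u)|$ is given by*

$$J(u)=\sum_{|B|=m}(\det A_B)^2\prod_{e\in B}\Omega_e\prod_{e\notin B}(1-\Omega_e). \tag{7}$$

*If $J(u)>0$, then the number $r$ of positive eigenvalues of $Z$ lies in Pataki's range.*

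**Proof.** For a diagonal $\Omega$ with entries in $[0,1)$, the modulus of the determinant is $\det(I-\Omega)\det(A\Omega(I-\Omega)^{-1}A^T)$. The Cauchy–Binet formula gives (7), and the general case follows by continuity. In a nonzero term, $B$ contains the $t(r)$ indices with $\Omega_e=1$ and avoids the $t(n-r)$ indices with $\Omega_e=0$. $\square$

Let $p$ be the density of $(C,b)$ given $\mathcal A$, and let $\bar y$ be its mean. Expanding the Gaussian exponent shows that

$$p(y)\le e^{6Nx/\sigma}\,p(y')\qquad\text{if}\quad\|y-\bar y\|\le3\sigma\ \text{ and }\ \|y'-y\|\le x\le5\sigma. \tag{8}$$

**Lemma 3.2** *Fix $\mathcal A$. Almost surely there is at most one solution $u^*$, and it has $J(u^*)>0$ and distinct nonzero eigenvalues. Its law has the density $p(\Psi(u))J(u)$, of total mass at most one.*

**Proof.** Since $\Psi$ is Lipschitz, the area formula shows that the expected number of solutions in a Borel set is the integral of $p(\Psi(u))J(u)$ over that set. So almost surely no solution lies in $\{J=0\}$, or in the null set where $Z$ has a zero or repeated eigenvalue. Any other solution is isolated, hence unique. $\square$

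Our first application is a quantitative substitute for strict complementarity.

**Lemma 3.3** *Let $\eta\in(0,1]$ and $\delta:=\sigma\eta^2/100$. The probability that $\mathcal G$ holds and some solution $Z^*$ has at least $\eta n$ eigenvalues in $[-\delta/\sqrt n,\delta/\sqrt n]$ is at most $e^{-\eta^2N/3}$.*

**Proof.** Fix $\mathcal A$ with $\|\mathcal A\|\le4$. Put $\tau:=\delta/\sqrt n$ and

$$f(z):=z+\max\{-\tau,\min\{z,\tau\}\}.$$

The map $u\mapsto\tilde u:=(f(Z),\lambda)$ is injective and Lipschitz, and it preserves eigenvectors and the signs of eigenvalues. Almost everywhere, its Jacobian determinant is $\prod_ef_e$, where $f_e\ge1$ is the divided difference of $f$ at $z_i,z_j$.

Let $\tilde\Omega$ belong to $\tilde u$. We claim that

$$f_e\tilde\Omega_e\ge\Omega_e,\qquad f_e(1-\tilde\Omega_e)\ge1-\Omega_e. \tag{9}$$

If $z_i$ and $z_j$ have the same sign, then $\tilde\Omega_e=\Omega_e$ and (9) is clear. If $z_i>0>z_j$, the left-hand sides are $f(z_i)/(z_i-z_j)$ and $|f(z_j)|/(z_i-z_j)$, and (9) follows from $|f(z)|\ge|z|$. The remaining case is symmetric.

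If both eigenvalues lie in $[-\tau,\tau]$, then $f_e=2$ and $\tilde\Omega_e=\Omega_e$. On the event in question there are at least $t(\eta n)\ge\eta^2N$ such pairs. Hence (7) gives

$$J(\tilde u)\prod_ef_e\ge2^{\eta^2N}J(u).$$

Moreover, $\|\Psi(\tilde u)-\Psi(u)\|\le5\delta$. Now use (8), change variables from $u$ to $\tilde u$, and apply Lemma 3.2. The probability is at most $2^{-\eta^2N}e^{30N\delta/\sigma}\le e^{-\eta^2N/3}$. $\square$

We next need two facts on Gaussian matrices. The proof of the first uses the test vector device of [16].

**Lemma 3.4** *Let $M$ be a $d\times d'$ matrix whose entries are jointly Gaussian, with arbitrary mean and with covariance $\succeq I$. Let $k:=d-d'+1\ge1$.*

*(a) The smallest singular value satisfies $\mathbb E\,s_{\min}(M)^{-k/2}\le(K\sqrt d/k)^{k/2}$.*

*(b) If $d=d'$ and the covariance is $\preceq LI$, then $\big(\mathbb E(\det M)^4\big)^{1/2}\le e^{KLd^{4/5}}\,\mathbb E(\det M)^2$.*

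**Proof.** (a) By conditioning on an independent summand, we may assume that the covariance is $I$. For a fixed unit vector $x$,

$$\|(M^\dagger)^Tx\|^{-1}=\operatorname{dist}\big(Mx,\ M(x^\perp)\big).$$

Given the restriction of $M$ to $x^\perp$, this distance is the norm of a shifted standard normal vector in $\mathbb R^k$. It therefore stochastically dominates $\chi_k$.

Now let $x\in\mathbb R^{d'}$ be standard normal and independent of $M$. Then $\|(M^\dagger)^Tx\|\ge\|M^\dagger\|\,|\xi|$, where $\xi$ is standard normal given $M$. With $\ell:=k/2$, we obtain

$$\mathbb E\|M^\dagger\|^\ell\le\frac{\mathbb E\chi_{d'}^\ell\ \mathbb E\chi_k^{-\ell}}{\mathbb E|\xi|^\ell}\le\frac{(K\sqrt d)^\ell\,(K/\sqrt k)^\ell}{(c\sqrt k)^\ell},$$

by the moment formulas for the $\chi$ distribution and Stirling's formula.

(b) Let $s_j$ be the $j$th smallest singular value of $M$. It is at least the smallest singular value of the first $d-j+1$ columns. So (a) and Jensen's inequality give $\mathbb E s_j^{-1/2}\lesssim(\sqrt d/j)^{1/2}$.

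Put $\theta:=d^{1/10}$ and $F:=\log\det(M^TM+\theta^2I)$. Since $\log(1+x^2)\le4\sqrt x$,

$$\mathbb EF-\mathbb E\log(\det M)^2\le4\sum_j\mathbb E(\theta/s_j)^{1/2}\lesssim\theta^{1/2}d^{3/4}=d^{4/5}.$$

The gradient $2M(M^TM+\theta^2I)^{-1}$ of $F$ has Frobenius norm at most $\sqrt d/\theta$. Gaussian concentration therefore gives $(\mathbb Ee^{2F})^{1/2}\le\exp(\mathbb EF+Ld^{4/5})$. The claim follows from $(\det M)^2\le e^F$ and Jensen's inequality. $\square$

By scaling and Markov's inequality, part (a) provides a constant $c_1\in(0,1]$ with the following property. If the covariance is $\succeq\nu^2I/(5R^2)$, $d\le N$ and $d-d'\ge aN$, then

$$\mathbb P\big(s_{\min}(M)<c_1\sigma a/R\big)\le e^{-aN}. \tag{10}$$

Now fix $u$ with $\|u\|\le R$, and multiply the density of $\mathcal A$ by $p(\Psi(u))$. As a function of $\mathcal A$, the product is a positive number $w(u)$ times the density of a Gaussian law, which we call $\mathbb P_u$.

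The second factor depends on $\mathcal A$ only through the linear map $\mathcal A\mapsto(\mathcal A^T\lambda,\ \mathcal A(Z_+-X_0))$. This map has norm at most $2R$ with respect to the Frobenius norm of $\mathcal A$. Hence

$$\frac{\nu^2}{5R^2}I\preceq\operatorname{Cov}_u(\mathcal A)\preceq\nu^2I. \tag{11}$$

The next result allows us to treat the solution as if it were fixed in advance.

**Theorem 3.5** *Let $\mathcal B$ be a Borel set of pairs $(\mathcal A,u)$ with $\|u\|\le R$. Then*

$$\mathbb P\big((\mathcal A,u^*)\in\mathcal B\text{ for some solution }u^*\big)\le e^{KR^2N^{4/5}}\ \sup_u\ \mathbb P_u\big((\mathcal A,u)\in\mathcal B\big)^{1/2},$$

*where the supremum is over those $u$ with $\|u\|\le R$ for which $Z$ has distinct nonzero eigenvalues.*

**Proof.** By Lemma 3.2 and Fubini's theorem, the left-hand side is $\int w(u)\,\mathbb E_u[J1_{\mathcal B}]\,du$. Likewise, $\int w(u)\,\mathbb E_uJ\,du\le1$.

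By (11), Lemma 3.4 (b) applies to every $A_B$ after scaling, with $L=5R^2$. The weights in (7) are nonnegative and do not depend on $\mathcal A$. Minkowski's inequality therefore gives

$$(\mathbb E_uJ^2)^{1/2}\le e^{KR^2N^{4/5}}\,\mathbb E_uJ.$$

Apply the Cauchy–Schwarz inequality to $\mathbb E_u[J1_{\mathcal B}]$ and integrate over $u$. $\square$

# 4 Regularity Analysis

We begin with a deterministic criterion, which does not require strict complementarity.

**Assumption 4.1** *Let $W^*$ be a solution, let $P_+$ and $P_-$ be the ranges of $X^*$ and $S^*$, and let $\omega,\zeta,\delta\in(0,1]$.*

*(B.1) (Robust nondegeneracy) For all subspaces $U\supset P_+$ and $V\supset P_-$ whose dimensions exceed those of $P_+$ and $P_-$, respectively, by at most $\zeta n$,*

$$\|\mathcal AY\|\ge\omega\|Y\|\quad(Y\in\mathcal S(U)),\qquad\operatorname{dist}\big(\mathcal A^Ty,\mathcal S(V)\big)\ge\omega\|y\|\quad(y\in\mathbb R^m).$$

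*(B.2) (Few small eigenvalues) At most $\zeta n/16$ eigenvalues of $Z^*$ lie in $[-\delta/\sqrt n,\delta/\sqrt n]$.*

Enlarging $P_+$ and $P_-$ by the kernel of $Z^*$ gives the usual dual and primal nondegeneracy conditions. Condition (B.1) requires them, with a uniform constant, for every enlargement of small dimension.

**Theorem 4.2** *If $\|\mathcal A\|\le4$, $\|W^*\|\le R$ and (B.1), (B.2) hold, then $\kappa(W^*)\lesssim R/(\omega^2\delta\sqrt\zeta)$.*

**Proof.** Put

$$\eta:=\frac\zeta{16},\qquad\rho:=\frac{\omega\delta\sqrt\eta}{80},\qquad\tau:=\frac\delta{2\sqrt n},\qquad L:=\frac{4R}{\delta\sqrt\eta}.$$

Let $Z,Z'$ be within $\rho$ of $Z^*$. Write $\Delta X:=Z_+-Z'_+$, $\Delta S:=Z_--Z'_-$ and $D:=-\Delta X\bullet\Delta S$. We first show that there are $U,V$ as in (B.1) with

$$\operatorname{dist}(\Delta X,\mathcal S(U)),\ \operatorname{dist}(\Delta S,\mathcal S(V))\ \le\ \epsilon:=\sqrt{LD}+\frac\omega{20}\|\Delta Z\|. \tag{12}$$

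By symmetry it suffices to treat $\Delta X$.

Split the eigenvalues of $Z$ into the set $\alpha$ of those in $(\tau,L\tau]$, the set $\gamma$ of those in $[-L\tau,-\tau)$, and the rest $\beta$. By (B.2) and the Hoffman–Wielandt inequality, at most $\eta n+\rho^2/\tau^2\le2\eta n$ eigenvalues have modulus at most $\tau$. Since $\|Z\|\le2R$, at most $\eta n$ have modulus above $L\tau$. Hence $|\beta|\le3\eta n$. Define $\alpha',\beta',\gamma'$ in the same way for $Z'$, and let $\Pi_\alpha$ and so on be the spectral projectors.

For eigenvectors $q_i$ of $Z$ and $q'_j$ of $Z'$, we have

$$x_{ij}:=q_i^T\Delta Xq'_j=\big((z_i)_+-(z'_j)_+\big)q_i^Tq'_j,\qquad s_{ij}:=q_i^T\Delta Sq'_j=\big((z_i)_--(z'_j)_-\big)q_i^Tq'_j.$$

Each product $-x_{ij}s_{ij}$ is nonnegative, and these products sum to $D$. On $\gamma\times\gamma'$ we have $x_{ij}=0$. On $\alpha\times\gamma'$ and $\gamma\times\alpha'$ we have $x_{ij}^2\le-Lx_{ij}s_{ij}$. Consequently,

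$$\Delta X=\Pi_\alpha\,\Delta X\,\Pi_{\alpha'}+E_1+F_1,\qquad\|E_1\|^2\le LD,\quad\operatorname{rank}F_1\le6\eta n.$$

If $q$ is an eigenvector of $Z^*$ with a nonpositive eigenvalue and $i\in\alpha$, then $|q^Tq_i|\le|q^T(Z-Z^*)q_i|/\tau$. So $(I-\Pi_{P_+})\Pi_\alpha$ has Frobenius norm at most $\rho/\tau$, and at most $\eta n$ of its singular values exceed $\omega/40$. This means that

$$\Pi_\alpha=\Pi_{P_+}\Pi_\alpha+E_2+F_2,\qquad\|E_2\|_2\le\omega/40,\quad\operatorname{rank}F_2\le\eta n.$$

Insert this identity on the left of $\Delta X$, and then the transposed identity for $\Pi_{\alpha'}$ on the right of the main term. The result is

$$\Delta X=\Pi_{P_+}Y\Pi_{P_+}+E+F,\qquad\|E\|\le\epsilon,\quad\operatorname{rank}F\le8\eta n,$$

for some matrix $Y$. Taking symmetric parts proves (12) with $U:=P_++\operatorname{range}(F+F^T)$.

Now let $(\Delta C,\Delta b):=\Psi(u)-\Psi(u')$, and denote its norm by $\varrho$. Then $\mathcal A\Delta X=\Delta b$ and $\mathcal A^T\Delta\lambda+\Delta S=\Delta C$. From (B.1) and (12),

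$$\|\Delta X\|\le\frac{\varrho+5\epsilon}\omega,\qquad\|\Delta\lambda\|\le\frac{\varrho+\epsilon}\omega,\qquad\|\Delta S\|\le\varrho+4\|\Delta\lambda\|.$$

Hence $\|\Delta u\|\le10(\varrho+\epsilon)/\omega$. Furthermore,

$$D=\Delta b^T\Delta\lambda-\Delta C\bullet\Delta X\le\varrho\|\Delta u\|.$$

Substituting the definition of $\epsilon$, we get

$$\|\Delta u\|\le\frac{20}\omega\Big(\varrho+\sqrt{L\varrho\|\Delta u\|}\Big),$$

and therefore $\|\Delta u\|\le440L\varrho/\omega^2$. Since $1/\rho\le440L/\omega^2$, the theorem follows. $\square$

For fixed subspaces, a dimension count is enough to ensure (B.1).

**Lemma 4.3** *Let $P_\pm$ be fixed subspaces with $t(\dim P_++\mu n)\le m$ and $t(\dim P_-+\mu n)\le N-m$. Let $\mathcal A$ be Gaussian with covariance $\succeq\nu^2I/(5R^2)$, and put*

$$\omega:=\frac{c_1\sigma\mu^2}{8R},\qquad\zeta:=\frac{\mu^2}{16\log(80/\omega)}. \tag{13}$$

*The probability that $\|\mathcal A\|\le4$ and (B.1) fails is at most $2e^{-\mu^2N/8}$.*

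**Proof.** It suffices to consider enlargements by exactly $k:=\lfloor\zeta n\rfloor\le\mu n/2$ dimensions. For such $U$ and $V$, both $m-t(\dim U)$ and $N-t(\dim V)-m$ are at least $t(\mu n/2)\ge\mu^2N/4$.

Apply (10) to the restriction of $\mathcal A$ to $\mathcal S(U)$, and to the projection of $\mathcal A^T$ onto $\mathcal S(V)^\perp$. For fixed $U$ and $V$, each inequality in (B.1) then holds with $2\omega$ in place of $\omega$, except with probability $e^{-\mu^2N/4}$.

An enlargement is given by an orthonormal $n\times k$ frame in $P_\pm^\perp$. In the spectral norm, these frames have an $(\omega/32)$-net of size at most $(80/\omega)^{nk}\le e^{\mu^2N/8}$. We take a union bound over the two nets.

Passing from a frame to a nearest net point changes the projector $Y\mapsto\Pi_UY\Pi_U$ by at most $\omega/8$, and the same holds for $V$. If $\|\mathcal A\|\le4$, the inequalities thus hold for all enlargements, with constant at least $2\omega(1-\omega/8)-\omega/2\ge\omega$. $\square$

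**Proof of Theorem 2.3.** Take $\omega,\zeta$ from (13), and put $\eta:=\zeta/16$ and $\delta:=\sigma\eta^2/100$. By Lemma 3.3, the probability that $\mathcal G$ or (B.2) fails is at most $2e^{-N/2}+e^{-\eta^2N/3}$.

Let $\mathcal B$ consist of the pairs $(\mathcal A,u)$ such that $\|u\|\le R$, $\|\mathcal A\|\le4$, $Z$ is nonsingular, $\operatorname{rank}Z_+$ satisfies (5), and (B.1) fails for the ranges of $Z_\pm$. By (11), Lemma 4.3 and Theorem 3.5, a solution lies in $\mathcal B$ with probability at most

$$\sqrt2\,\exp\big(KR^2N^{4/5}-\mu^2N/16\big)\le2e^{-\mu^2N/32}.$$

The last inequality uses $n\ge\Gamma$ with $K_0$ large. For such $K_0$, the failure probabilities add up to at most $5e^{-3N/\Gamma}\le e^{-N/\Gamma}$.

Outside these events, Theorem 4.2 gives

$$\kappa(W^*)\lesssim\frac R{\omega^2\sigma\zeta^{5/2}}\lesssim\frac{R^3}{\sigma^3\mu^9}\log^{5/2}\frac{2R}{\sigma\mu}.$$

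Hence $\kappa(W^*)\le\Gamma$ if $K_0$ is large enough. $\square$

**Proof of Proposition 2.4.** Suppose that $\kappa(W^*)<\kappa:=\mu^{-1/6}/(3R)$. Put $a:=(\kappa R)^{-2}=9\mu^{1/3}\le1$ and $q:=n-r$.

Replace the $\lfloor aq/2\rfloor$ negative eigenvalues of $Z^*$ of least modulus by very small positive numbers. This moves $Z^*$ by less than $1/\kappa$, so $J>0$ at the new point. Lemma 3.1 and the symmetric argument give

$$t(r+\lfloor aq/2\rfloor)\le m,\qquad t(q+\lfloor ar/2\rfloor)\le N-m.$$

Assume that $r\ge n/2$; the other case is symmetric. Since $n\ge1/\mu=729/a^3$, we have $\lfloor ar/2\rfloor\ge an/8$. Hence

$$t(an/8)\le N-m\le N-t(r)\le nq.$$

It follows that $q\ge a^2n/128$ and $\lfloor aq/2\rfloor\ge a^3n/512\ge\mu n$. As $an/8\ge\mu n$ as well, $W^*$ has margin $\mu$, a contradiction. $\square$

# 5 Programs with a Fraction of Random Constraints

The margin in Theorem 2.3 is a property of the solution. We now give a condition on the data that guarantees it:

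$$\operatorname{rank}\bar{\mathcal A}\le m-sN,\qquad m\le(1-s)N,\qquad s\in(0,1). \tag{14}$$

The first inequality holds, for example, if at least $sN$ zero rows are appended to an arbitrary constraint matrix before smoothing. These rows then become purely random constraints.

We use the following result of Szarek [18], in the form given in [19, Theorem 1.6]. For $1\le l\le d$, a $d\times d$ matrix with independent standard normal entries has at least $l$ singular values not exceeding $Kl/\sqrt d$, with probability at least $1-e^{-cl}$.

**Theorem 5.1** *Assume (14). There is an absolute constant $c_2>0$ with the following property. Let $\mu:=c_2\sigma^2s^8/R^4$, let $\Gamma$ be given by (6) with $K_0$ sufficiently large, and let $n\ge\Gamma$. With probability at least $1-2e^{-N/\Gamma}$, every solution with $\|W^*\|\le R$ has margin $\mu$ and satisfies $\kappa(W^*)\le\Gamma$.*

**Proof.** Put $a:=3\mu$, $\epsilon:=\sigma a/(20R)$, $r:=\operatorname{rank}X^*$ and $q:=n-r$. Since $t(x+\mu n)-t(x)\le aN$ for $0\le x\le n$, a solution without margin $\mu$ satisfies

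$$\text{(i)}\ \ m-t(r)\le aN\qquad\text{or}\qquad\text{(ii)}\ \ N-m-t(q)\le aN.$$

We show that either case makes the solution very sensitive to the data in many directions, and that such sensitivity is improbable.

*Step 1: High sensitivity is improbable.* For fixed $\mathcal A$, define $\Psi_\epsilon(u):=\Psi(u)+\epsilon(-Z_+,\lambda)$. If $\Psi_\epsilon$ takes the same value at two points, then

$$\epsilon\|\Delta Z_+\|^2+\epsilon\|\Delta\lambda\|^2=\Delta Z_+\bullet\Delta Z_-\le0,$$

and the points coincide. So $\Psi_\epsilon$ is injective, and $\int p(\Psi_\epsilon)J_\epsilon\,du\le1$ for $J_\epsilon:=|\det\Psi_\epsilon'|$. By (8) and Lemma 3.2,

$$\mathbb P\big(\mathcal G,\ \|u^*\|\le R,\ J_\epsilon(u^*)\ge2^{2aN}J(u^*)\big)\le2^{-2aN}e^{6N\epsilon R/\sigma}\le e^{-aN}. \tag{15}$$

Suppose that $J(u)>0$. For $v=\Psi'(u)(\Delta Z,\Delta\lambda)$, put $Tv:=(-\Omega\Delta Z,\Delta\lambda)$. Then $J_\epsilon/J=|\det(I+\epsilon T)|$ and

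$$\langle v,Tv\rangle=\sum_e\Omega_e(1-\Omega_e)\Delta Z_e^2\ge0.$$

By the Ostrowski–Taussky inequality [10], a matrix with positive definite symmetric part has determinant at least that of its symmetric part. Hence $J_\epsilon\ge2^{2aN}J$ as soon as

$$\langle v,Tv\rangle\ge\|v\|^2/\epsilon\quad\text{on a subspace of dimension at least }2aN. \tag{16}$$

*Step 2: Many weights are bounded away from $0$ and $1$.* By Lemmas 3.1 and 3.2, $r$ lies in Pataki's range almost surely. Then $nr\ge N-t(q)\ge m\ge sN$, and similarly $nq\ge sN$. So $r,q\ge sn/2$.

Apply Lemma 3.3 with $\eta=s/8$, and note that at most $sn/8$ eigenvalues have modulus above $R\sqrt{8/(sn)}$. Outside an event of probability $e^{-s^2N/192}$, on $\mathcal G$ there remain at least $sn/4$ eigenvalues of each sign whose moduli differ by a factor at most $L$, where $1\le L\lesssim R/(\sigma s^{5/2})$.

Let $\mathcal I$ be the set of pairs formed from one positive and one negative eigenvalue of this kind. Then

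$$|\mathcal I|\ge s^2N/16,\qquad 1/L\le\Omega_e/(1-\Omega_e)\le L\quad(e\in\mathcal I).$$

Let $\mathcal I_1$ and $\mathcal I_0$ be the index sets on which $\Omega_e=1$ and $\Omega_e=0$, respectively.

*Step 3: Two singular value estimates.* Fix $u$ with the properties of Step 2 that satisfies (i) or (ii). If both hold, we use (i).

- In case (i), let $B\supset\mathcal I_1$ be the lexicographically first set of size $m$, and let $M$ consist of the columns of $A$ in $\mathcal I_1\cup\mathcal I$.
- In case (ii), let $B$ be the first set of size $m$ disjoint from $\mathcal I_0$, and let $M$ consist of the columns of $A$ outside $\mathcal I_0\cup\mathcal I$.

For small $c_2$, the matrix $M$ has at least $s^2N/32$ more columns than rows in case (i), and at least that many more rows than columns in case (ii). By (10) and (11), with $\mathbb P_u$-probability at least $1-e^{-s^2N/32}$,

$$s_{\min}(M)\ge\omega':=c_1\sigma s^2/(32R). \tag{17}$$

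Put $d:=\lceil sN\rceil$ and $l:=\lceil4aN\rceil\le d$. After an orthogonal change of the rows, the last $d$ rows of $\bar{\mathcal A}$ vanish. Under the original law (4), restrict the last $d$ rows of $A_B$ to a $d$-dimensional subspace of the kernel of its other rows. This gives $\nu$ times a standard normal $d\times d$ matrix. By Szarek's result, $A_B$ has $l$ singular values not exceeding $\theta:=K\sigma a/\sqrt s$, with probability at least $1-e^{-cl}$.

The compression of $\mathcal A$ to $\lambda^\perp\times(Z_+-X_0)^\perp$ has the same law under $\mathbb P_u$ as under (4), because under (4) it is independent of $\mathcal A^T\lambda$ and $\mathcal A(Z_+-X_0)$. The two laws can thus be coupled so that the matrices differ by rank at most two. With $\mathbb P_u$-probability at least $1-e^{-cl}$, therefore,

$$A_B\text{ has at least }l-2\text{ singular values not exceeding }\theta. \tag{18}$$

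By Theorem 3.5 and $n\ge\Gamma$, the probability that a solution of the kind considered violates (17) or (18) is at most $2e^{-caN}$. Finally, $L\theta^2/\omega'^2\lesssim R^3a^2/(\sigma s^{15/2})$. For small $c_2$ this gives

$$100L\theta^2/\omega'^2\le\epsilon,\qquad\text{and in particular}\quad\theta\le\omega'/10. \tag{19}$$

*Step 4: Verification of (16).* Note that $l-2-aN\ge2aN$.

In case (i), (18) provides a space of dimension at least $2aN$ of vectors $x^0$ supported on $\mathcal I_1$ with $\|Ax^0\|\le\theta\|x^0\|$. Let $x$ be the orthogonal projection of $x^0$ onto $\ker M$, regarded as a vector supported on $\mathcal I_1\cup\mathcal I$. By (17), $\|x-x^0\|\le\theta\|x^0\|/\omega'$. So the map $x^0\mapsto x$ is injective, and (19) gives $L\|x_{\mathcal I}\|^2\le\epsilon\|x\|^2$.

Take $v:=(x,0)$. Since $Ax=0$, the Cauchy–Schwarz inequality yields

$$\|x\|^2=x^T\big(A^T\Delta\lambda-(I-\Omega)\Delta Z\big)=-\sum_{e\in\mathcal I}x_e(1-\Omega_e)\Delta Z_e\le\sqrt L\,\|x_{\mathcal I}\|\,\langle v,Tv\rangle^{1/2}.$$

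This proves (16).

In case (ii), apply (18) to $A_B^T$ and impose the at most $aN$ equations $(A^Ty^0)_e=0$ for $e\notin B\cup\mathcal I_0$. We get a space of dimension at least $2aN$ of vectors $y^0$ such that $A^Ty^0$ has norm at most $\theta\|y^0\|$ outside $\mathcal I_0$. Let $y$ be the orthogonal projection of $y^0$ onto $\ker M^T$. Again $\|y-y^0\|\le\theta\|y^0\|/\omega'$, so the map is injective.

The vector $x:=A^Ty$ is supported on $\mathcal I_0\cup\mathcal I$. On $\mathcal G$ it satisfies $\|x_{\mathcal I}\|\le10\theta\|y\|/\omega'$, so that $L\|x_{\mathcal I}\|^2\le\epsilon\|y\|^2$. For $v:=(0,y)$,

$$\|y\|^2=y^TA\Omega\Delta Z=\sum_{e\in\mathcal I}x_e\Omega_e\Delta Z_e\le\sqrt L\,\|x_{\mathcal I}\|\,\langle v,Tv\rangle^{1/2}.$$

This proves (16) in case (ii).

By (15), a solution of norm at most $R$ without margin $\mu$ thus exists with probability at most

$$2e^{-N/2}+e^{-s^2N/192}+2e^{-caN}+e^{-aN}\le e^{-N/\Gamma}.$$

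Theorem 2.3 completes the proof. $\square$

The last result makes no assumption on the solution. Its data conditions describe an unperturbed program with strictly feasible points $X_0$ and $\bar C$. Any program with primal and dual Slater points takes this form after shifting $\lambda$ and rescaling. The number $R_0$ then measures how well centered those points are.

**Corollary 5.2** *There are absolute constants $K_1,K_2$ with the following property. Assume (14), $\bar b=0$, and*

$$X_0,\ \bar C\succeq\frac{K_1}{s^2\sqrt n}\,I,\qquad\|X_0\|,\ \|\bar C\|\le R_0.$$

*Put $\Gamma':=(2R_0/(\sigma s))^{K_2}$, and let $n\ge\Gamma'$. With probability at least $1-Ke^{-n}$, the conditions (2) have a unique solution, with $\|W^*\|\le\Gamma'$ and $\kappa(W^*)\le\Gamma'$. The iteration of Proposition 2.2 (c) then reaches accuracy $\varepsilon\le1/2$ in $\operatorname{poly}(R_0/(\sigma s))\log(1/\varepsilon)$ steps.*

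**Proof.** Apply Lemma 4.3 to the law (4), with $P_\pm=\{0\}$, $\mu=s$ and $1$ in place of $R$. This is allowed because $t(sn)\le sN$. With the required probability, $\mathcal G$ and (B.1) hold for these subspaces. In particular, $\|\mathcal A^\dagger\|\le1/\omega\lesssim1/(\sigma s^2)$.

A centered Gaussian symmetric matrix with covariance $\preceq x^2I$ has spectral norm at most $Kx\sqrt n$ with probability at least $1-e^{-n}$, by a net argument on the unit sphere. Apply this to $\nu\mathcal A^\dagger g$, given $\mathcal A$, and to $\nu h$. For large $K_1$, the matrices $\hat X:=X_0+\nu\mathcal A^\dagger g$ and $C$ are then both $\succeq I/\sqrt n$ and have norms at most $2R_0$.

They are primal and dual Slater points, so a solution exists. From $(X^*-\hat X)\bullet(S^*-C)=0$ we obtain

$$\operatorname{tr}X^*+\operatorname{tr}S^*\le4R_0^2\sqrt n.$$

Keeping only the $\lfloor\zeta n\rfloor$ largest eigenvalues changes $X^*$ and $S^*$ by at most $\epsilon:=4R_0^2/\sqrt\zeta$ in norm. Now (B.1) gives

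$$\|X^*\|\le\epsilon+\frac{\|b\|+4\epsilon}\omega,\qquad\|\lambda^*\|\le\frac{\|C\|+\epsilon}\omega,\qquad\|S^*\|\le\|C\|+4\|\lambda^*\|.$$

Since $\|b\|\le8R_0$, it follows that $\|W^*\|\le R:=KR_0^2/(\sigma^2s^4)$. Theorem 5.1 and Proposition 2.2 finish the proof. $\square$

# 6 Final Remarks

For a large smoothed semidefinite program with a bounded solution, the nonsingularity established by Kanzow and Nagel holds uniformly in the dimension exactly when the optimal rank keeps a proportional distance from the ends of Pataki's range. The estimate covers a ball of fixed radius, in which strict complementarity fails in a number of directions proportional to $n$.

Some limits of these results should be noted. Without (14), the margin is a hypothesis, and we do not claim that smoothing always produces it. Proposition 2.4 concerns the condition number of Definition 2.1, and a program without margin may still be easy for a particular algorithm. The dimension-free ball is a region of uniform invertibility; we make no such claim for the region of quadratic convergence. The exponents have not been optimized.

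Finally, the noise in (4) is dense. Lemma 3.3 holds for every fixed $\mathcal A$ with $\|\mathcal A\|\le4$, but our proof of (B.1) needs noise in all its entries. We do not know which sparse or structured constraint maps satisfy (B.1) when only $b$ and $C$ are perturbed. Natural test cases are the programs solved by the methods of [7, 13].
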